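\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}

\def\A{\mathbb{A}}\def\C{\mathbb{C}}\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}\def\Z{\mathbb{Z}}\def\P{\mathbb{P}}
\def\X{\mathbf{X}}\def\x{\mathbf{x}}\def\f{\mathbf{f}}
\def\bn{\mathbf{n}}\def\bd{\mathbf{d}}\def\du{\underline{d}}
\def\sC{\mathscr{C}}\def\sH{\mathscr{H}}\def\sG{\mathscr{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Small solutions of multi-homogeneous polynomial systems\\
Application to multilinear equations and games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multi-homogeneous arithmetic B\'ezout inequality bounds the sum of the
heights of all nonsingular solutions of a square system. We ask whether one
real solution can use up the whole bound, by giving a fixed linear form a
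non-zero value as small as the bound allows. The answer is yes, up to an
additive constant, when each block has one variable and all partial degrees
are equal. For instance, for fixed $N$, the smallest non-zero coordinate of a
real nonsingular solution of $N$ multilinear equations with integer
coefficients bounded by $H$ is of order $H^{-N!}$. For arbitrary blocks and a
fixed multi-degree without zero entries, the bound is attained up to a factor
$1-O(1/k)$ once all degrees are multiplied by $k$. For larger blocks and
small equal degrees, we obtain estimates that lose an exponential factor.

We then show that the largest \L ojasiewicz exponent at an isolated zero of
$N$ multilinear polynomials in $N$ variables is exactly $N!$, and we estimate
the smallest probability in a regular totally mixed equilibrium of a game
with two strategies per player.
\end{abstract}

\section{Introduction}

\subsection{Motivation and problem statement}

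Consider $m$ blocks of variables $\X=(\X_1,\dots,\X_m)$, with
$\X_j=(X_{j,1},\dots,X_{j,n_j})$, and put $\bn=(n_1,\dots,n_m)$ and
$N=n_1+\cdots+n_m$. For $\f=(f_1,\dots,f_N)$ in $\Z[\X]$, let
$Z(\f)\subset\C^N$ be the set of solutions of $\f=0$ at which the Jacobian
matrix is invertible.

Safey El Din and Schost~\cite{SS} compute $Z(\f)$ with a bit complexity
governed by two numbers: the multi-homogeneous B\'ezout number $\sC$, and its
arithmetic counterpart $\sH$. Their output involves the polynomial whose
roots are the values on $Z(\f)$ of a separating linear form $\lambda$. They
show that this polynomial has height at most about $\sH$.

The number $\sH$ bounds a sum over all solutions, so the average share of a
solution is only $\sH/\sC$. It also yields a gap estimate: a non-zero value
$\lambda(\x)$ is at least about $e^{-\sH}$ in absolute value. This estimate
gives the accuracy that suffices to read the sign of $\lambda(\x)$ from an
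approximation of $\x$. It can be sharp only if almost all of $\sH$ is
concentrated on one solution. This paper addresses the following question.

\begin{quote}\em
Can a single solution carry the whole multi-homogeneous height bound?
\end{quote}

In the dense case, one builds small solutions from chains such as
$X_{i+1}=X_i^d$, which account for products of degrees. Multi-homogeneous
bounds contain in addition a combinatorial factor, namely a multinomial
coefficient or a permanent, and there is reason to doubt that it can be seen
on one solution. Take $N$ {\em multilinear} equations, that is, equations of
degree at most one in each variable. The combinatorial factor is then $N!$.
Attaining it requires a contact of order $N!$ along a smooth curve, whereas
the system has only $N2^N$ coefficients. We show that such a contact exists.

\subsection{Multi-degrees, heights and gaps}

The {\em height} of an integer polynomial is the logarithm of the largest
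absolute value of its coefficients. Let $\bd=(\du_1,\dots,\du_N)$, with
$\du_i=(d_{i,1},\dots,d_{i,m})$. A system $\f$ has multi-degree at most $\bd$
if $f_i$ has degree at most $d_{i,j}$ in $\X_j$ for all $i,j$. Write
$\chi_i=d_{i,1}\vartheta_1+\cdots+d_{i,m}\vartheta_m$ and
$\vartheta^\bn=\vartheta_1^{n_1}\cdots\vartheta_m^{n_m}$. For
$J\subset\{1,\dots,m\}$, set
\[
\sC(\bd)=\mathrm{coeff}\Big(\prod_{i=1}^N\chi_i,\ \vartheta^\bn\Big),\qquad
\sH_J(\bd)=\sum_{j\in J}\mathrm{coeff}\Big(\prod_{i=1}^N(\zeta+\chi_i),\
\zeta\,\vartheta^\bn/\vartheta_j\Big).
\]
If all equations have height $s$, the height bound of~\cite{SS} is
$\sH_{\{1,\dots,m\}}(\bd)\,s+O(1)$. If all $\du_i$ are equal to
$(d_1,\dots,d_m)$, with positive entries, then
\begin{equation}\label{eq:unmixed}
\sC(\bd)=\binom{N}{\bn}d_1^{n_1}\cdots d_m^{n_m},\qquad
\sH_J(\bd)=\sC(\bd)\sum_{j\in J}\frac{n_j}{d_j},\qquad
\text{where }\binom N\bn=\frac{N!}{n_1!\cdots n_m!}.
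\end{equation}

Throughout, $\lambda$ is a non-zero linear form in $\Z[\X]$, and $J$ is the
set of blocks that it involves. We study the quantity
\[
\sG_\lambda(\bd,s)=\max\big(-\log|\lambda(\x)|\big).
\]
The maximum is over all integer systems $\f$ of multi-degree at most $\bd$
and height at most $s$, and all $\x\in Z(\f)\cap\R^N$ with
$\lambda(\x)\neq0$. Terms written $O(1)$ are bounded independently of $s$;
they may depend on the blocks, the degrees and $\lambda$. Known height
estimates imply
\begin{equation}\label{eq:upper}
\sG_\lambda(\bd,s)\le \sH_J(\bd)\,s+O(1),
\end{equation}
for complex solutions as well (Proposition~\ref{prop:upper}). Our results are
inequalities in the other direction.

Some assumption on $\bd$ is needed for this. If $m=N$ and $f_i$ is a
polynomial of degree $d$ in the $i$th variable only, then
$\sH_{\{1\}}=d^{N-1}$, while $\sG_{X_{1,1}}=s+O(1)$ by Cauchy's bound.

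\subsection{Main results}

\subsubsection{Sharpness of the height bound}

For blocks of size one and equal degrees, we answer the question exactly.

\begin{theorem}\label{thm:lines}
Suppose that $n_j=1$ and $d_{i,j}=d\ge1$ for all $i,j$. Then, as
$s\to\infty$,
\[
\sG_\lambda(\bd,s)=\sH_J(\bd)\,s+O(1)=|J|\;N!\;d^{N-1}\,s+O(1).
\]
\end{theorem}

Thus, for multilinear systems with coefficients bounded by $H$, the smallest
non-zero coordinate is of order $H^{-N!}$, and the smallest non-zero sum of
all coordinates is of order $H^{-N\cdot N!}$.

The next theorem allows any block sizes, and degrees that vary from one
equation to another. It shows that the full combinatorial factor is attained
in the limit of large degrees.

\begin{theorem}\label{thm:large}
Suppose that all $d_{i,j}$ are positive, and let
$\kappa=N\max_{i,i',j}d_{i,j}/d_{i',j}$. For any integer $k\ge\kappa$, as
$s\to\infty$,
\[
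\sG_\lambda(k\bd,s)\ge\Big(1-\frac{\kappa}{2k}\Big)\sH_J(k\bd)\,s-O(1).
\]
\end{theorem}

In the setting of~\cite[Corollary~2]{SS}, this takes the following form.

\begin{corollary}\label{cor:unmixed}
Suppose that all $\du_i$ are equal to $(d_1,\dots,d_m)$. Then
$\sG_\lambda(\bd,s)\ge(1-\varepsilon)\sH_J(\bd)\,s-O(1)$ holds

\begin{itemize}
\item with $\varepsilon=N/(2d)$, if $d_1=\cdots=d_m=d\ge N$;
\item with $\varepsilon=3N/(2\sqrt\delta)$, if $\delta=\min_j d_j\ge N^2$.
\end{itemize}
\end{corollary}

For small equal degrees and arbitrary blocks, we have two further estimates.
The first involves no hidden constant.

\begin{theorem}\label{thm:small}
Suppose that $n_1\ge\cdots\ge n_m$, that $d_{i,j}=d\ge1$ for all $i,j$, and
that $\lambda$ is one of the variables.
\begin{itemize}
\item[(a)] For any integer $B\ge2$, there is an integer system $\f$ of
multi-degree at most $\bd$ and height at most $d\log B+4dm^2\log(2m)$, with a
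point $\x\in Z(\f)\cap\R^N$ such that
\[
0<|\lambda(\x)|\le B^{-\mu},\qquad \mu=d^N\,1^{n_1}2^{n_2}\cdots m^{n_m}.
\]
\item[(b)] As $s\to\infty$, we have
$\sG_\lambda(\bd,s)\ge(d+1)^{-m\lceil N/d\rceil}\,\dfrac{\sC(\bd)}{d}\,s-O(1)$.
\end{itemize}
\end{theorem}

Here, the upper bound~\eqref{eq:upper} is at most $N\sC(\bd)s/d+O(1)$. The
multinomial theorem gives
$\binom N\bn\prod_j j^{-n_j}\le(1+\frac12+\cdots+\frac1m)^N$, so that
$\mu\ge(1+\log m)^{-N}\sC(\bd)$. For blocks of equal size, $m!\ge(m/e)^m$
gives $\mu\ge e^{-N}\sC(\bd)$. In~(b), the loss per variable tends to $1$ as
$d$ grows, for fixed $m$ and $N\ge d$.

We do not settle all cases. For bilinear systems with $n_1=n_2$, our bounds
remain exponentially far apart. The theorems above also exclude multi-degrees
with zero entries, such as those of the Lagrange systems in~\cite{SS}.

\subsubsection{Multilinear equations and games}

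Large coefficients are not essential for the factor $N!$ to appear.

\begin{corollary}\label{cor:pm}
For $N$ large enough, there are $N$ multilinear polynomials in $N$ variables,
with coefficients in $\{-1,0,1\}$, having a real nonsingular solution with a
coordinate $x$ such that
\[
0<|x|\le 2^{-N!/N^{3\log_2N+2}}.
\]
For any such system, non-zero coordinates of nonsingular solutions satisfy
$|x|\ge2^{-N\cdot N!}$.
\end{corollary}

The same construction has a purely geometric consequence.

\begin{corollary}\label{cor:null}
Let $N\ge2$.
\begin{itemize}
\item[(a)] There are multilinear $F_1,\dots,F_N$ in $\Q[U_0,\dots,U_{N-1}]$
whose only common zero in $(\P^1)^N$ is the origin, with local algebra
$\C[U_0]/\langle U_0^{N!}\rangle$. The largest \L ojasiewicz exponent at an
isolated zero of $N$ multilinear polynomials in $N$ variables is exactly $N!$.
\item[(b)] There are multilinear $\tilde F_1,\dots,\tilde F_N$ in
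$\Q[U_0,\dots,U_{N-1}]$, without common zero in $\C^N$, such that any identity
$\sum_iA_i\tilde F_i=1$ has $\deg(A_N)\ge N!-N$.
\end{itemize}
\end{corollary}

Finally, the totally mixed Nash equilibria of a game with two strategies per
player are solutions of multilinear equations~\cite{MM}. We call such an
equilibrium {\em regular} if it is a nonsingular solution.

\begin{corollary}\label{cor:nash}
Fix $N\ge3$, and consider $N$-player games with two strategies per player and
integer payoffs bounded by $H$ in absolute value. Let $p(H)$ be the smallest
probability given to a strategy in a regular totally mixed equilibrium of such
a game. There are $c_1,c_2>0$ such that, for large $H$,
\[
c_1H^{-N!}\le p(H)\le c_2H^{-(N-1)!}.
\]
\end{corollary}

\subsection{Related work}

\subsubsection{Gap theorems and extremal examples}

Lower bounds on non-zero coordinates go back to Canny's gap
theorem~\cite{Ca}; see also~\cite{BY}. Emiris, Mourrain and
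Tsigaridas~\cite{EMT} give bounds in terms of mixed volumes. The
multi-projective estimate behind~\eqref{eq:upper} is due to D'Andrea, Krick
and Sombra~\cite{DKS}.

Sharpness is discussed in~\cite[Section~3]{EMT} and~\cite{DKS} by means of
chains of binomials, such as $X_{i+1}=X_i^d$. Similar chains, going back to
Masser and Philippon, give the extremal examples for the effective
Nullstellensatz~\cite{Ko}. They were recently adapted to projective
hypersurfaces in~\cite{LMSZ}. Our Proposition~\ref{prop:ladder} is a variant
of this classical device, in which a relation only needs to hold modulo the
following ones.

For multilinear systems, the obvious chain $BX_i=X_1\cdots X_{i-1}$ has the
solution $x_N=B^{-2^{N-1}}$. Reading the ill-conditioned matrices of Alon and
Vu~\cite{AV} as exponent matrices of binomials, one reaches the exponent
$N^{N/2+o(N)}$, which is roughly $\sqrt{N!}$. This is the best example that we
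can extract from the literature. By Hadamard's inequality, solutions of
binomial systems in the torus cannot do better. Theorem~\ref{thm:lines} closes
the gap between this determinant and the permanent $N!$. Similarly,
Corollary~\ref{cor:null} shows that the normalized volume, which governs the
degree bounds in the sparse Nullstellensatz~\cite{So}, cannot be avoided for
the unit cube.

\subsubsection{Flags and multiplicities}

A zero of multiplicity $N!$ is easy to find: take the elementary symmetric
polynomials. Its \L ojasiewicz exponent is only $N$, however. Bihan,
Dickenstein and Forsg{\aa}rd~\cite{BDF} study high multiplicities for a
given number of monomials. What we need is a multiplicity concentrated along
one smooth arc.

Two ideas from the theory of Newton--Okounkov bodies guided our choice of
flags. The infinitesimal successive minima of $(\P^1)^N$ are
$1,\dots,N$~\cite{AI}, and Fulger and Lozovanu~\cite{FL} compute the body
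attached to a generic linear flag at a point. This suggests the linear flags
of Subsection~\ref{ssec:sylv}. The identity that we use there is a form of
Sylvester's single sum formula for subresultants; see~\cite{KSV}. Next,
complete intersection flags are known to give simplices~\cite{AKL}.
Proposition~\ref{prop:curve} is a version of this fact in finite degree. To our
knowledge, none of these results had been related to the size of solutions.

\subsection{Plan of the paper}

Section~\ref{sec:prelim} recalls the upper bound. Section~\ref{sec:ladder}
introduces ladders, shows that they produce small solutions, and describes two
families of them; the existence proof for the second family is deferred to
Section~\ref{sec:curve}. Theorems~\ref{thm:lines}, \ref{thm:large}
and~\ref{thm:small} are proved in Section~\ref{sec:proofs}, and the
applications in Section~\ref{sec:appli}.

\section{Notation and preliminaries}\label{sec:prelim}

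\subsection{Basic notions}

We write $\|F\|_1$ for the sum of the absolute values of the coefficients of a
polynomial $F$. On a real analytic manifold through the origin, a {\em unit}
is an analytic function germ that does not vanish at the origin. Multi-degrees
are compared entry by entry.

Suppose that $\lambda$ and $\lambda'$ involve the same blocks. Then
$\lambda'=\lambda\circ A$ for some invertible block-diagonal rational matrix
$A$. Replacing $\f$ by $\f\circ A$ and clearing denominators preserves the
bounds on the multi-degree, and raises the height by $O(1)$. Hence
$\sG_{\lambda'}(\bd,s+O(1))\ge\sG_\lambda(\bd,s)$. In asymptotic statements,
we are therefore free to choose $\lambda$ once $J$ is given.

\subsection{The upper bound}

Let $\f$ have multi-degree at most $\bd$ and height at most $s$, and put
\[
\eta=s+\max_i\sum_{j=1}^m d_{i,j}\log(n_j+1).
\]
For $\x=(\x_1,\dots,\x_m)$ in $Z(\f)$, let $h(\x_j)$ be the absolute
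logarithmic Weil height of the point $(1:\x_j)$. The multi-homogeneous B\'ezout
inequality and its arithmetic version state that
\begin{equation}\label{eq:dks}
|Z(\f)|\le\sC(\bd),\qquad
\sum_{\x\in Z(\f)}h(\x_j)\le\eta\,\sH_{\{j\}}(\bd)\quad(1\le j\le m).
\end{equation}
The second inequality is the bound on the arithmetic class of $Z(\f)$ obtained
in~\cite[Section~6]{SS} from~\cite{DKS}. Indeed, for a finite set, the
coefficients of that class are sums of Weil
heights~\cite[Proposition~2.51]{DKS}.

\begin{proposition}\label{prop:upper}
For $\x\in Z(\f)$ with $\lambda(\x)\ne0$, we have
$-\log|\lambda(\x)|\le\eta\,\sH_J(\bd)+\sC(\bd)\log\|\lambda\|_1$.
\end{proposition}

\begin{proof}
Put $\alpha=\lambda(\x)$. Liouville's inequality gives
$-\log|\alpha|\le[\Q(\x):\Q]\,h(\alpha)$, and the triangle inequality at each
place gives $h(\alpha)\le\log\|\lambda\|_1+\sum_{j\in J}h(\x_j)$. The point
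$\x$ has $[\Q(\x):\Q]$ conjugates, all in $Z(\f)$ and all with the same
heights. We conclude by~\eqref{eq:dks}.
\end{proof}

\section{Ladders}\label{sec:ladder}

\subsection{Main statement}

Let $E$ be an $N$-dimensional linear subspace of an affine space, defined over
$\Q$. A {\em ladder} on $E$, with exponents $e_1,\dots,e_N\ge1$, consists of
polynomials $y_0,\dots,y_{N-1}$ and $g_1,\dots,g_N$ with rational
coefficients, vanishing at the origin, such that the following holds.

\begin{itemize}
\item[$\sf L_1$.] The functions $y_0,\dots,y_{N-1}$ are local coordinates on
$E$ at the origin.
\item[$\sf L_2$.] For $1\le i\le N$, on the germ
$E_i=E\cap\{y_i=\cdots=y_{N-1}=0\}$, the function $g_i$ is a unit times
$y_{i-1}^{e_i}$. Here, $E_N=E$.
\end{itemize}

The {\em order} of the ladder is $e_1\cdots e_N$. Given ladders on $E$ and $E'$
in disjoint sets of variables, we can concatenate the two lists of $y$'s and
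the two lists of $g$'s. This gives a ladder on $E\times E'$, whose order is the
product of the two orders.

We now add a variable $T$ to $\X$. It will be specialized to $1/B$, for a large
integer $B$, so that degrees in $T$ become heights.

\begin{proposition}\label{prop:ladder}
Consider a ladder of order $\mu$ on the hyperplane $\lambda=0$ of the
$(T,\X)$-space, with $y_0=T$. Put $y_N=\lambda$ and $F_i=cy_i-g_i$, for
$1\le i\le N$, where $c$ is a large enough integer.
\begin{itemize}
\item[(a)] The Jacobian matrix of $(F_1,\dots,F_N)$ with respect to $\X$ is
invertible at the origin. Let $\x(t)$ be the real analytic solution of
$F_1(t,\X)=\cdots=F_N(t,\X)=0$ with $\x(0)=0$. For small $t\neq0$,
\[
0<|y_i(t,\x(t))|\le|t|^{e_1\cdots e_i}\qquad(1\le i\le N).
\]
\item[(b)] Suppose that for $1\le i\le N$, both $y_i$ and $g_i$ have
multi-degree at most $\du_i$ in $\X$ and degree at most $k$ in $T$. Then
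$\sG_\lambda(\bd,s)\ge\mu s/k-O(1)$.
\end{itemize}
\end{proposition}

\begin{proof}
By $\sf L_1$, the functions $y_0,\dots,y_N$ are local coordinates on
$\R^{N+1}$. By $\sf L_2$, we can write
\[
g_i=u_i\,y_{i-1}^{e_i}+\sum_{l=i}^Na_{i,l}\,y_l,
\]
with analytic germs $a_{i,l}$ and units $u_i$. Choose $K>0$ and a
neighborhood of the origin on which $|y_l|\le1$, $|a_{i,l}|\le K$ and
$0<|u_i|\le K$. Take $c\ge(N+1)K$, not an eigenvalue of the matrix
$(\partial g_i/\partial y_l)_{1\le i,l\le N}$ at the origin. The Jacobian
matrix of the $F_i$ with respect to $y_1,\dots,y_N$ is then invertible at the
origin. Since $y_0=T$, the same holds with respect to $\X$, and the implicit
function theorem defines $\x(t)$.

Evaluate all functions at $(t,\x(t))$. We prove, for $i=N,\dots,1$, that
\begin{equation}\label{eq:step}
|y_i|\le|y_{i-1}|^{e_i},\qquad\text{and}\qquad
y_i=0\ \Longrightarrow\ y_{i-1}=0.
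\end{equation}
The cases already treated show that $|y_l|\le|y_i|$ for all $l\ge i$. Thus
$F_i=0$ implies
\[
|cy_i-u_iy_{i-1}^{e_i}|\le NK|y_i|.
\]
This gives the implication in~\eqref{eq:step}. It also gives
$K|y_i|\le(c-NK)|y_i|\le K|y_{i-1}|^{e_i}$, which is the inequality. Since
$y_0=t$, item~(a) follows.

For~(b), let $D$ be a common denominator of the coefficients of the $F_i$, and
put $f_i=DB^kF_i(1/B,\X)$. These integer polynomials have multi-degree at most
$\bd$, and height at most $k\log B+s_0$ for some constant $s_0$. For large $B$,
the point $\x(1/B)$ is in $Z(\f)$, and $0<|\lambda|\le B^{-\mu}$ at this point.
It remains to take $B=\lfloor e^{(s-s_0)/k}\rfloor$.
\end{proof}

\subsection{Ladders from Sylvester sums}\label{ssec:sylv}

Let $U_0,\dots,U_{M-1}$ be variables. For $S\subset\{0,\dots,M-1\}$ and
$0\le i<|S|$, define the multilinear polynomial
\[
G_{S,i}=\sum_{\substack{I\subset S\\ |I|=|S|-i}}\ \prod_{a\in I}
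\frac{U_a}{\prod_{b\in S\setminus I}(a-b)}.
\]
We abbreviate $G_i=G_{\{0,\dots,M-1\},i}$ and $\Delta_i=G_{\{0,\dots,i\},i}$.
The linear form $\Delta_i$ is the divided difference of order $i$ at the nodes
$0,\dots,i$. By Newton's interpolation formula,
\begin{equation}\label{eq:newton}
U_a=\sum_{i=0}^{M-1}a(a-1)\cdots(a-i+1)\,\Delta_i .
\end{equation}
In particular, $\Delta_0=U_0,\Delta_1,\dots,\Delta_{M-1}$ are linear
coordinates. The next lemma says that multilinear polynomials restrict to high
powers on the corresponding flag.

\begin{lemma}\label{lemma:sylv}
On the subspace $\Delta_{i+1}=\cdots=\Delta_{M-1}=0$, we have
$G_{S,i}=\Delta_i^{|S|-i}$.
\end{lemma}

\begin{proof}
By~\eqref{eq:newton}, on this subspace $U_a=P(a)$, where $P(z)$ has degree at
most $i$ and its coefficient of $z^i$ is $\Delta_i$. Put $r=|S|-i$, and
\[
w_a=\prod_{b\in S\setminus\{a\}}(a-b)^{-1},\qquad
c_l=\sum_{a\in S}w_a\,a^l\,U_a .
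\]
For $l\le r-1$, the polynomial $z^lP$ has degree less than $|S|$. Lagrange's
formula then shows that $c_l$ is its coefficient of $z^{|S|-1}$. Hence
$c_0=\cdots=c_{r-2}=0$ and $c_{r-1}=\Delta_i$, so that
\[
\det(c_{l+l'})_{0\le l,l'<r}=(-1)^{r(r-1)/2}\Delta_i^r .
\]
By the Cauchy--Binet formula, the same determinant equals
\[
\sum_{I\subset S,\ |I|=r}\ \prod_{a\in I}w_aU_a
\prod_{\substack{a,b\in I\\ a<b}}(b-a)^2=(-1)^{r(r-1)/2}\,G_{S,i}.\qedhere
\]
\end{proof}

Therefore, for any $d\ge1$, the polynomials $y_i=\Delta_i$ and
$g_i=G_{i-1}^d$ form a ladder on $\A^M$, with exponents $e_i=d(M-i+1)$ and
order $d^MM!$. We call it the {\em Sylvester ladder}. Its units are equal to
$1$, and its polynomials have degree at most $d$ in each variable.

\subsection{Ladders from curves}

Our second family exists for any block sizes, provided that the degrees are
large. We identify a multi-degree with a divisor class on a product of
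projective spaces.

\begin{proposition}\label{prop:curve}
Let $\P$ be a product of projective spaces, with standard affine chart $\A$.
Let $E$ be either $\A$ or a rational hyperplane of $\A$ through the origin,
let $N=\dim E\ge1$, and let $Y$ be the closure of $E$ in $\P$. Let $T$ be a
coordinate of $\A$ that does not vanish identically on $E$.

Consider multi-degrees $L_1,\dots,L_N$ with positive entries, and a real
$\kappa\ge N$ such that $NL_i\le\kappa L_{i'}$ for all $i,i'$. Put
$V=L_1\cdots L_N\cdot Y$. For any integer $k\ge\kappa$, there is a ladder on $E$
with $y_0=T$, in which $y_{i-1}$ has multi-degree at most $L_i$ and $g_i$ has
multi-degree at most $kL_i$, and whose order is at least
\[
\Big(1-\frac\kappa{2k}\Big)k^NV.
\]
\end{proposition}

The proof is the subject of Section~\ref{sec:curve}.

\subsection{Example}

Take $M=3$, $d=1$ and $(U_0,U_1,U_2)=(T,X_1,X_2)$. We have
\[
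\Delta_1=X_1-T,\quad 2\Delta_2=T-2X_1+X_2,\quad G_0=TX_1X_2,\quad
2G_1=TX_1-2TX_2+X_1X_2 .
\]
Consider the equations $\Delta_1=G_0$, $\Delta_2=G_1$ and $X_3=2\Delta_2$. With
$T=1/B$, they read
\begin{align*}
BX_1-X_1X_2-1&=0,\\
BX_1X_2+(2B+1)X_1-(B+2)X_2-1&=0,\\
BX_3+2BX_1-BX_2-1&=0.
\end{align*}
One checks that $G_1=\Delta_1^2+\Delta_2(\Delta_1-T)$. At the solution close to
the origin, $X_1\sim X_2\sim B^{-1}$, so $\Delta_1\sim B^{-3}$ and
$\Delta_2\sim B^{-6}$. Thus $X_3\sim2B^{-6}$, while the coefficients are at
most $2B+1$. The exponent is $3!$, as predicted.

\section{Proofs of the main theorems}\label{sec:proofs}

\subsection{Blocks of size one: proof of Theorem~\ref{thm:lines}}

Write $X_1,\dots,X_N$ for the variables. In view of~\eqref{eq:unmixed}
and~\eqref{eq:upper}, only the lower bound is needed. We may assume that
$J=\{1,\dots,r\}$ and that
\[
\lambda=\sum_{j=1}^r\lambda_jX_j,\qquad \lambda_j=(-1)^j\binom rj j^r .
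\]
We use Subsection~\ref{ssec:sylv} with $M=N+1$, in the local coordinates
\[
U_0=T,\qquad U_j=\frac{jX_j}{1+X_j}\quad(1\le j\le N).
\]
Let $\Pi=\prod_{j=1}^N(1+X_j)$. If $G$ is multilinear in the $U_a$, then
$\Pi G$ is a multilinear polynomial in $T,X_1,\dots,X_N$. The purpose of this
change of coordinates is to make the hyperplane $\lambda=0$ tangent to the
flag.

\begin{lemma}\label{lemma:tangent}
On the surface $\Delta_2=\cdots=\Delta_N=0$, with local coordinates
$(T,\Delta_1)$, we have $\lambda=u\,\Delta_1+v\,T^r$ for some units $u,v$.
\end{lemma}

\begin{proof}
On this surface $U_j=T+j\Delta_1$, so that
\[
X_j=\frac{T/j+\Delta_1}{1-T/j-\Delta_1}.
\]
At the origin, the derivative of $\lambda$ with respect to $\Delta_1$ is
$\sum_j\lambda_j=(-1)^rr!$, which is non-zero. For $\Delta_1=0$, we have
\[
\lambda=\sum_{l\ge1}T^l\sum_{j=1}^r(-1)^j\binom rj j^{r-l}.
\]
The inner sum vanishes for $1\le l<r$, as a difference of order $r$ of a
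polynomial of smaller degree. It equals $-1$ for $l=r$.
\end{proof}

Define
\[
y_0=T,\qquad y_i=\Pi\,\Delta_{i+1}\quad(1\le i\le N-1),\qquad
g_i=(\Pi\,G_i)^d\quad(1\le i\le N).
\]
We claim that this is a ladder on $E=\{\lambda=0\}$. By
Lemma~\ref{lemma:tangent}, the functions $T,\lambda,\Delta_2,\dots,\Delta_N$ are
local coordinates, which gives $\sf L_1$. The germ $E_i$ is defined by
$\lambda=\Delta_{i+1}=\cdots=\Delta_N=0$. On it, Lemma~\ref{lemma:sylv} shows
that $g_i$ is a unit times $\Delta_i^{d(N+1-i)}$.

For $i\ge2$, the function $\Delta_i$ is a unit times $y_{i-1}$, so $\sf L_2$
holds with $e_i=d(N+1-i)$. For $i=1$, Lemma~\ref{lemma:tangent} shows that
$\Delta_1$ is a unit times $T^r$ on $E_1$, so $\sf L_2$ holds with $e_1=rdN$.

The order of this ladder is $r\,d^NN!$, and all its polynomials have degree at
most $d$ in each variable. Proposition~\ref{prop:ladder}(b), with $k=d$, gives
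$\sG_\lambda(\bd,s)\ge r\,N!\,d^{N-1}s-O(1)$.\qed

\subsection{Large degrees: proof of Theorem~\ref{thm:large} and
Corollary~\ref{cor:unmixed}}

Apply Proposition~\ref{prop:curve} to
$\P=\P^1\times\P^{n_1}\times\cdots\times\P^{n_m}$, with $T$ the coordinate on
the first factor, $E=\{\lambda=0\}$ and $L_i=(1,\du_i)$. Let
$\zeta,\vartheta_1,\dots,\vartheta_m$ be the hyperplane classes. The class of
$Y$ is $\sum_{j\in J}\vartheta_j$ and that of $L_i$ is $\zeta+\chi_i$, so
$V=\sH_J(\bd)$.

For $1\le i<N$, the multi-degree of $y_i$ is at most $L_{i+1}\le kL_i$, and
that of $y_N=\lambda$ is at most $kL_N$. Thus
Proposition~\ref{prop:ladder}(b) applies to the multi-degree $k\bd$ and gives
\[
\sG_\lambda(k\bd,s)\ge\Big(1-\frac\kappa{2k}\Big)k^{N-1}\sH_J(\bd)\,s-O(1).
\]
As $\sH_J$ is homogeneous of degree $N-1$ in the $d_{i,j}$, this is
Theorem~\ref{thm:large}.

When all $\du_i$ are equal, $\kappa=N$. The first item of
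Corollary~\ref{cor:unmixed} follows by taking $k=d$. For the second, let
$k=\lceil\sqrt\delta\,\rceil\ge N$ and $d_j'=\lfloor d_j/k\rfloor\ge1$. Then
\[
d_j\ge kd'_j\ge d_j-(k-1)\ge(1-\delta^{-1/2})\,d_j .
\]
Let $\bd'$ be the corresponding multi-degree. Since $\sH_J$ has non-negative
coefficients, $\sH_J(k\bd')\ge(1-\delta^{-1/2})^{N-1}\sH_J(\bd)$. We conclude
from $\sG_\lambda(\bd,s)\ge\sG_\lambda(k\bd',s)$ and
\[
\Big(1-\frac N{2k}\Big)\big(1-\delta^{-1/2}\big)^{N-1}\ge
1-\frac{3N}{2\sqrt\delta}.\tag*{\qed}
\]

\subsection{Small degrees: proof of Theorem~\ref{thm:small}}

Say that $\lambda=X_{j_0,1}$. The coordinates on $E=\{\lambda=0\}$ are $T$ and
the variables other than $X_{j_0,1}$. We let $T$ take the place of $X_{j_0,1}$
in block $j_0$, so that $E$ again has blocks of sizes $n_1,\dots,n_m$.

\paragraph{Item (a).}
For $1\le l\le n_1$, form a group with the $l$th variable of each block that
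has one, and let $m_l$ be its size. Take the Sylvester ladder on each group,
with $U_0=T$ in the first one, and concatenate. We obtain a ladder on $E$, of
order
\[
\prod_l d^{m_l}\,m_l!=d^N\prod_{j=1}^m j^{n_j}=\mu .
\]
A group contains at most one variable from each block. Hence the $y_i$ and
$g_i$ have degree at most $d$ in each $\X_j$ and in $T$.

We now make Proposition~\ref{prop:ladder} explicit. With $y_N=\lambda$, the
$y_i$ are linear coordinates. Each $G_{S,i}$ has at most $2^m$ terms, with
coefficients at most $1$ in absolute value. By~\eqref{eq:newton}, each $U_a$
has norm at most $m^m$ in the coordinates $y$. In these coordinates, $g_i$
therefore has degree at most $dm$, and
\[
\|g_i\|_1\le K:=\big(2^mm^{m^2}\big)^d .
\]
Let $c=2dmK$ and fix $y_0=1/B$. The map $(y_1,\dots,y_N)\mapsto(g_1,\dots,g_N)/c$
sends $[-1,1]^N$ to itself, and its Jacobian matrix has operator norm at most
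$1/2$ there, for the maximum norm. So it has a fixed point, which is a
nonsingular solution of the equations $F_i=cy_i-g_i$.

Each monomial of $g_i-y_{i-1}^{e_i}$ is divisible by some $y_l$ with $l\ge i$,
and this polynomial has norm at most $K$. The induction that
proved~\eqref{eq:step} now gives $|cy_i-y_{i-1}^{e_i}|\le K|y_i|$ at each step.
As $c-K\ge1$, statement~\eqref{eq:step} holds, and $0<|y_N|\le B^{-\mu}$.

The integer $D=\prod_{0\le a<b<m}(b-a)\le m^{m^2/2}$ is a common denominator of
all $G_{S,i}$. Thus $f_i=(DB)^dF_i(1/B,\X)$ has integer coefficients. In the
coordinates $(T,\X)$, we have $\|F_i\|_1\le2^mc+2^{md}\le2^{m+2}dmK$. Using
$2d\le2^d$, we see that the height of $f_i$ is at most
\[
d\log B+d\Big(\big(\tfrac32m^2+1\big)\log m+(2m+2)\log2\Big)
\le d\log B+4dm^2\log(2m).
\]

\paragraph{Item (b).}
Put $q=\lceil N/d\rceil$ and write $N=N_1+\cdots+N_q$, with $1\le N_l\le d$.
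Cutting a word of length $N$ into pieces of these lengths shows that
\[
\binom N\bn=\sum\ \prod_{l=1}^q\binom{N_l}{\bn^{(l)}},
\]
where the sum is over the decompositions $\bn=\bn^{(1)}+\cdots+\bn^{(q)}$ such
that the entries of $\bn^{(l)}$ add up to $N_l$. There are at most
$(d+1)^{(m-1)q}$ terms. Choose the largest one, and split the coordinates of
$E$ into $q$ groups accordingly. After reordering, $T$ lies in the first group.

Apply Proposition~\ref{prop:curve} to the $l$th group, with all
$L_i=(1,\dots,1)$, $\kappa=N_l$ and $k=d$. This gives a ladder of order at
least $\frac12d^{N_l}\binom{N_l}{\bn^{(l)}}$, and we can require $y_0=T$ for
$l=1$. The concatenation of these ladders has order at least
\[
2^{-q}(d+1)^{-(m-1)q}\,d^N\binom N\bn\ge(d+1)^{-mq}\,\sC(\bd).
\]
Its polynomials have degree at most $d$ in each $\X_j$ and in $T$, so
Proposition~\ref{prop:ladder}(b) finishes the proof.\qed

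\section{Application to multilinear equations and games}\label{sec:appli}

\subsection{Unit coefficients: proof of Corollary~\ref{cor:pm}}

The last claim is Proposition~\ref{prop:upper}, with $s=0$ and $\eta=N\log2$.

For the first, let $R=\lceil3\log_2N\rceil$ and $m=N-R-1$. Apply
Theorem~\ref{thm:small}(a) to $m$ blocks of size one, with $d=1$ and $B=2$. We
get a multilinear system with a real nonsingular solution, one coordinate of
which satisfies $0<|x|\le2^{-m!}$. Its coefficients are at most
$2(2m)^{4m^2}$ in absolute value, which is less than $2^{2^R}$ for large $N$.

Add variables $W,W_0,\dots,W_{R-1}$, together with the equations
\[
W=1,\qquad W_l=(1+W)\,W_0\cdots W_{l-1}\quad(0\le l<R).
\]
Their only solution is nonsingular, and has $W_l=2^{2^l}$. At this point, the
squarefree monomials in $W_0,\dots,W_{R-1}$ take the values $2^a$, for
$0\le a<2^R$. Using binary expansions, replace each coefficient of the original
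system by plus or minus a sum of distinct such monomials.

The new system is multilinear in $N$ variables, with coefficients in
$\{-1,0,1\}$. Its Jacobian matrix is block triangular, so our solution remains
nonsingular. Finally, $m!\ge N!/N^{R+1}$ and $R+1\le3\log_2N+2$.\qed

\subsection{\L ojasiewicz exponents: proof of Corollary~\ref{cor:null}}

Take the Sylvester ladder with $M=N$ and $d=1$. Apply
Proposition~\ref{prop:ladder}(a), with $T=U_0$ and with one more variable as
$\lambda$. The first $N-1$ equations do not involve $\lambda$, and the last is
$c\lambda=\Delta_{N-1}$. Put
\[
F_i=c\Delta_i-G_{i-1}\quad(1\le i<N),\qquad F_N=\Delta_{N-1}.
\]
Near the origin, $F_1,\dots,F_{N-1}$ thus define a smooth curve $\mathbf u(t)$,
parametrized by $t=U_0$. Along it, $F_N$ vanishes to a finite order $\mu\ge N!$.
The local algebra of $F_1,\dots,F_N$ at the origin is therefore
$\C[U_0]/\langle U_0^\mu\rangle$.

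In the Segre embedding, $(\P^1)^N$ has degree $N!$, and non-zero multilinear
polynomials are hyperplane sections. We use the refined B\'ezout
theorem~\cite[Theorem~12.3]{Fu}. For $N$ such sections, it shows that the
multiplicities of the isolated zeros and the degrees of the other irreducible
components add up to at most $N!$. Hence $\mu=N!$, and the origin is the only
zero.

The \L ojasiewicz exponent at the origin is the least $\ell$ such that
$\max_i|F_i(\mathbf u)|\ge\gamma\|\mathbf u\|^\ell$ near $0$, for some
$\gamma>0$. Our curve shows that it is at least $N!$. Conversely, at any
isolated zero of $N$ multilinear polynomials, the local algebra has dimension
at most $N!$. The ideal then contains locally the $N!$-th power of the maximal
ideal, so the exponent is at most $N!$. This proves~(a).

For~(b), let $\tilde F_i=U_0\cdots U_{N-1}\,F_i(1/U_0,\dots,1/U_{N-1})$. These
polynomials are multilinear, and by~(a) they have no common zero in $\C^N$.
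Along the curve, $\Delta_i=O(t^N)$ for $i\ge1$, so~\eqref{eq:newton} gives
$u_a(t)=t+O(t^2)$ for all $a$. At the point
$(1/u_0(t),\dots,1/u_{N-1}(t))$, we have $\tilde F_i=0$ for $i<N$ and
$\tilde F_N=O(t^{N!-N})$, whereas $A_N=O(t^{-\deg A_N})$. Since
$A_N\tilde F_N=1$ there, $\deg(A_N)\ge N!-N$.\qed

\subsection{Nash equilibria: proof of Corollary~\ref{cor:nash}}

Let $p_j$ be the probability of the second strategy of player $j$, and let
$X_j=p_j/(1-p_j)$. Player $i$ is indifferent between the two strategies if and
only if $f_i=0$, where $f_i$ is multilinear and does not involve $X_i$. The
coefficient of $\prod_{j\in I}X_j$ in $f_i$ is the gain of player $i$ from
switching to the second strategy, when $I$ is the set of opponents who use
theirs. Any such integer system comes from a game, with payoffs bounded by the
largest coefficient. Regular totally mixed equilibria correspond to points of
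$Z(\f)$ with positive coordinates. The lower bound on $p(H)$ now follows from
Proposition~\ref{prop:upper}, the two strategies playing symmetric roles.

For the upper bound, use Subsection~\ref{ssec:sylv} with $M=N$, $U_0=T$ and
$U_a=X_a$ for $1\le a<N$. Put $y_0=T$, $g_{N-1}=\Delta_{N-2}$, and
\[
y_i=G_{\{0,\dots,i-1,i+1\},\,i},\qquad
g_i=G_{\{0,\dots,N-1\}\setminus\{i\},\,i-1}\qquad(1\le i\le N-2).
\]
Restrict to the hyperplane $\Delta_{N-1}=0$, whose coordinates are
$T,X_1,\dots,X_{N-2},X_N$. By Lemma~\ref{lemma:sylv}, $y_i-\Delta_i$ is a
linear combination of $\Delta_{i+1},\dots,\Delta_{N-1}$. The same lemma then
shows that we have a ladder on $X_N=0$, with exponents $N-1,\dots,2,1$. Consider
the equations
\[
F_i=cy_i-g_i\quad(1\le i\le N-2),\qquad F_{N-1}=cX_N-\Delta_{N-2},\qquad
F_N=\Delta_{N-1}.
\]
They are multilinear in $T$ and $\X$, and $F_i$ does not involve $X_i$. By
Proposition~\ref{prop:ladder}(a), for $T=1/B$ and $B$ large, they have a real
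nonsingular solution with $0<|x_N|\le B^{-(N-1)!}$. For $a<N$, we have
$x_a=1/B+O(1/B^2)>0$ by~\eqref{eq:newton}, since $N\ge3$. Changing the sign of
$X_N$ if necessary, we may assume that $x_N>0$. After clearing denominators,
the coefficients are $O(B)$, and $p_N\le x_N$.\qed

\section{Proof of Proposition~\ref{prop:curve}}\label{sec:curve}

We cut $Y$ down to an integral curve through the origin. We then use the
Riemann--Roch theorem to find a polynomial that vanishes to high order along
it.

\paragraph{The variety $Y$.}
If $E=\A$, then $Y=\P$, and we put $\Lambda=0$. Otherwise, $Y$ is defined by
the multi-homogenization of a linear form. It is an integral hypersurface, and
its multi-degree $\Lambda$ has entries in $\{0,1\}$. In both cases
$\Lambda\le L_1$. Since $\kappa\ge N$, our assumption on the $L_i$ gives
\begin{equation}\label{eq:sum}
L_2+\cdots+L_N\le\frac{N-1}N\,\kappa L_1\le(\kappa-1)L_1 .
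\end{equation}

\paragraph{The curve.}
Let $W$ be the vector space of tuples $y=(y_1,\dots,y_{N-1})$, where $y_i$ has
multi-degree at most $L_{i+1}$. We view $y_i$ as a section of $L_{i+1}$, and
let $C_y\subset Y$ be the scheme defined by these sections.

All $L_i$ are very ample. By Bertini's theorems~\cite[Th\'eor\`eme~6.3]{Jo},
for $y$ in a dense open subset $W'$ of $W$, the scheme $C_y$ is a geometrically
irreducible curve that meets $E$ and is smooth along $E$. It is a complete
intersection in $\P$, so it has no embedded point, and it is integral.

We need such a curve to pass through a rational point. The pairs
$(P,y)\in E\times W$ with $y(P)=0$ form a vector bundle over $E$, hence an
irreducible variety. Consider the two conditions:
\begin{itemize}
\item $C_y$ is a geometrically integral curve;
\item the differentials of $T,y_1,\dots,y_{N-1}$ on $E$ are independent at $P$.
\end{itemize}
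The first holds on the preimage of $W'$, which is open and non-empty. The
second is open, and it can be satisfied because each $y_i$ may be any affine
linear form. So both hold on a dense open set of pairs.

Translations by vectors of $E$ preserve $Y$, the multi-degrees and the two
conditions, and they act transitively on $E$. The conditions therefore hold on
a dense open subset of the fiber over $P=0$. This fiber is a vector space
defined over $\Q$, so we can choose such a $y$ with rational coefficients. Write
$C=C_y$. With $y_0=T$, property $\sf L_1$ holds, and $T$ is a local parameter of
$C$ at the origin. Moreover, $L_1\cdot C=V\ge1$.

\paragraph{The genus.}
Let $p_a$ be the arithmetic genus of $C$, and let $K_\P$ be the canonical class
of $\P$. The adjunction formula gives
\[
2p_a-2=(K_\P+\Lambda+L_2+\cdots+L_N)\cdot C .
\]
All entries of $K_\P+\Lambda$ are negative, so $(K_\P+\Lambda)\cdot C\le-1$.
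With~\eqref{eq:sum}, we get $2p_a-2\le(\kappa-1)V-1$, and hence
$p_a\le\kappa V/2$.

\paragraph{Sections on the curve.}
The Koszul complex of the equations of $C$ resolves $\mathcal O_C(kL_1)$ by
direct sums of line bundles on $\P$. Their classes are obtained from $kL_1$ by
subtracting some of $\Lambda,L_2,\dots,L_N$. By~\eqref{eq:sum} and
$k\ge\kappa$, these classes have non-negative entries. By the K\"unneth formula,
the bundles have no higher cohomology. It follows that
$H^1(C,\mathcal O_C(kL_1))=0$, and that the restriction map
\[
H^0(\P,\mathcal O(kL_1))\longrightarrow H^0(C,\mathcal O_C(kL_1))
\]
is surjective. By the Riemann--Roch theorem, its target has dimension
$kV+1-p_a$.

Vanishing to order $kV-p_a$ at the origin imposes at most $kV-p_a$ linear
conditions, defined over $\Q$. So there is a polynomial $g_1$ with rational
coefficients, of multi-degree at most $kL_1$, that satisfies these conditions
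and is non-zero on $C$. Since $C$ is integral, the order $e_1$ of $g_1$ at the
origin is finite, and
\[
e_1\ge kV-p_a\ge\Big(1-\frac\kappa{2k}\Big)kV>0 .
\]

\paragraph{Conclusion.}
The germ of $C$ at the origin is $E_1$, and on it $g_1$ is a unit times
$T^{e_1}$. For $2\le i\le N$, put $g_i=y_{i-1}^k$. This polynomial has
multi-degree at most $kL_i$ and satisfies $\sf L_2$ with $e_i=k$. We have built
a ladder of order $k^{N-1}e_1\ge(1-\kappa/(2k))\,k^NV$, as required.\qed

\end{document}
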